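# Symmetrization and Gaussian comparison for strongly mixing functional random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a strictly stationary random field on $\mathbb Z^N$ which is strongly mixing uniformly in the sizes of the index sets. We ask how much larger its empirical errors can be than those of an independent sample. For sums in $\mathbb R^m$ with an arbitrary norm, the symmetrization inequality is shown to hold up to a factor of order $\log m$, with no mixing rate. For standardized summands that are not too large, the expected norm of the sum exceeds its Gaussian value by a factor of order at most $(1+\log m/L)^{1/2}$, where $e^{-L}$ is the mixing bound at an explicit distance. Stationary examples give a lower bound of the same form. In particular, consider standardized summands whose squared length is at most a fixed power, less than one, of the sample size. A mixing rate then guarantees the error of an independent sample, up to a constant and in every norm, if and only if it is polynomial, with any positive exponent. We deduce an oracle inequality for conditional hazard estimation over bounded convex sieves, and a bracketing central limit theorem without mixing rate for classes whose brackets are built on finite partitions of controlled size.

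**Keywords:** Conditional hazard function; Functional data; Random field; Strong mixing; Symmetrization; Empirical process

**MSC 2010 No.:** 60G60, 60E15, 60F17, 62G20, 62N02

## 1. Introduction

Nonparametric estimation from mixing spatial data goes back to Tran (1990), and spatial prediction was studied by Biau and Cadre (2004). For a functional covariate, the kernel estimator of the conditional hazard is due to Ferraty et al. (2008). Its spatial version was analysed by Laksaci and Mechab (2010) and by Rabhi and Soltani (2016). Recent work on spatial regression with non-Euclidean data includes Bouka (2026) and Chouaf and Liu (2026). The usual conclusion in this literature is that the error has the same order as for independent data. It is proved for one estimator and one loss at a time, under a sufficiently fast mixing rate. This paper looks for a general principle behind that conclusion, and for its exact limits.

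For independent data, general error bounds rest on symmetrization and on comparison with Gaussian processes. Under absolute regularity, coupling takes over this role (Yu (1994), Doukhan et al. (1995), Deb and Mukherjee (2024)). However, a stationary field that is absolutely regular uniformly in the sizes of the index sets is finitely dependent (Bradley (1989)). The corresponding strong mixing condition, which is the case $\psi=1$ in Rabhi and Soltani (2016), defines a much richer class. It is equivalent to interlaced $\rho$-mixing (Bradley (1993, 2005)).

For this class one has a central limit theorem (Bradley (1992)), scalar symmetrization and moment inequalities (Bryc and Smoleński (1993), Utev and Peligrad (2003)), and limit theorems for Hilbert-valued sums and for the empirical distribution function (Tone (2011, 2012)). Banach-valued Rosenthal inequalities for mixing fields were considered by Zhang (1998). Scalar moment bounds can be combined with a union bound, as in Andrews and Pollard (1994), but this does not reach the exponentially large nets of nonparametric statistics. The obstacle is real: Theorem 3.10 shows that the sub-Gaussian maximal inequality is false for these fields.

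Our main aim is to show that the cost of dependence is controlled by the *linear dimension* of a class of functions, however many elements the class has. Theorem 3.1 is a symmetrization inequality for all norms. Theorem 3.4 compares a sum of bounded vectors with a Gaussian vector and with an independent sample. Theorem 3.8 is a maximal inequality in which, with no mixing rate, the entropy is multiplied only by the logarithm of the dimension. Theorem 3.10 and Corollary 3.12 give the converse results. Section 4 contains the applications and Section 5 the proofs of the lemmas.

Three earlier ideas enter the argument. Splitting the sites at random into two halves comes from Bradley (1992) and Bryc and Smoleński (1993). Iterating a contraction until it overcomes the Euclidean distortion of a norm comes from Naor (2017). Reading a Markov chain backwards to obtain a martingale comes from Lyons and Zheng (1988) and Naor et al. (2006). The new ingredient is a resampling chain with two moves, chosen by coin tossing. One move contracts, the other produces fresh random signs, and their drifts are exactly proportional.

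## 2. The Model

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, $N\ge1$, be a strictly stationary field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Let $Z=(X,Y)$ have the marginal law $P$. The field is observed on an arbitrary finite set $I$ with $\widehat{\mathbf n}$ sites.

Write $\mathcal B(E)=\sigma(Z_{\mathbf i},\mathbf i\in E)$. Throughout, we assume that for all disjoint finite sets $E,E'$,

$$\sup_{A\in\mathcal B(E),\,B\in\mathcal B(E')}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\varphi(\operatorname{dist}(E,E')),\tag{1}$$

where the distance is Euclidean and $\varphi:[1,\infty)\to(0,1/4]$ is nonincreasing and tends to zero. Rabhi and Soltani (2016) allow a factor $\min(\operatorname{Card}E,\operatorname{Card}E')$ on the right, which we do not. On the other hand, we impose no summability on $\varphi$ and no condition on joint small ball probabilities.

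Condition (1) holds for stationary Gaussian fields with a continuous positive spectral density (Rosenblatt (1972)). It is preserved when each observation is replaced by a function of the field on a fixed finite window around it.

We put

$$L(t)=\log\frac1{\varphi(t)}>1,\qquad \kappa(m,t)=1+\frac{\log m}{L(t)}\le 1+\log m,$$

and we let $\ell_0$ be the first integer with $\varphi(\ell_0)\le1/40$.

Given a measurable map $\xi:\mathcal F\times\mathbb R\to\mathbb R^m$, we study

$$S=\sum_{\mathbf i\in I}\xi(Z_{\mathbf i})$$

in an arbitrary seminorm $\|\cdot\|$. This covers the supremum of the empirical process over any bounded subset of an $m$-dimensional space of functions. The same sum for $\widehat{\mathbf n}$ independent copies of $Z$ is denoted by $S^*$. We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian vector, and $\|U\|_{(p)}=(\mathbb E\|U\|^p)^{1/p}$.

## 3. Main Results

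Unless stated otherwise, $c$ and $C$ are positive constants depending only on $N$ and $\ell_0$. We use the following hypotheses.

(H1) $\mathbb E\xi(Z)=0$ and $\mathbb E|\xi(Z)|^2<\infty$.

(H2) $\operatorname{Cov}\xi(Z)\le\mathrm{Id}$ and $|\xi|^2\le D$.

(H3) $\ell\ge1$ is an integer with $\ell^{2N}D\log^4(2m)\le\widehat{\mathbf n}$.

For a histogram with $m$ equally likely cells, $D$ is of order $m$. With $\ell=1$, (H3) then asks only for a polylogarithmic number of observations per cell.

**Theorem 3.1.**

Under (H1), if $(\varepsilon_{\mathbf i})$ are independent uniform signs, independent of the field, then for every seminorm

$$\|S\|_{(2)}\le C\log(2m)\,\Big\|\sum_{\mathbf i\in I}\varepsilon_{\mathbf i}\xi(Z_{\mathbf i})\Big\|_{(2)}.$$

**Proof:**

Call a finite family $U=(U_1,\dots,U_J)$ *$\rho$-separated* if, for every $A\subset\{1,\dots,J\}$, the maximal correlation between $\sigma(U_j,j\in A)$ and $\sigma(U_j,j\notin A)$ is at most $\rho$.

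A *replication* of $U$ of length $s$ is a sequence $(U^t,\varepsilon^t)_{t\le s}$ with two properties:

- each $U^t$ has the law of $U$;
- $\varepsilon^t$ is uniform on $\{-1,1\}^J$ and independent of $(U^1,\dots,U^t,\varepsilon^1,\dots,\varepsilon^{t-1})$.

The copies may depend on each other and on the earlier signs. Taking the supremum over all replications, set

$$\mathcal R_p(s)=\sup\Big\|\sum_{t\le s}\sum_{j\le J}\varepsilon^t_jU^t_j\Big\|_{(p)},\qquad \mathcal R_p(0)=0.$$

We use two lemmas. The first is due to Bradley (1992, 1993). The second is the basis of all our upper bounds.

**Lemma 3.2.**

(i) The maximal correlation between $\mathcal B(E)$ and $\mathcal B(E')$ is at most $2\pi\varphi(\operatorname{dist}(E,E'))$.

(ii) A centered, square integrable, $\frac12$-separated family in a Euclidean space satisfies $\mathbb E|\sum U_j|^2\le3\sum\mathbb E|U_j|^2$.

(iii) For finite $E$ and $g\in L^2(P)$, $\operatorname{Var}\sum_{\mathbf i\in E}g(Z_{\mathbf i})\le3\ell_0^N\operatorname{Card}(E)\operatorname{Var}g(Z)$.

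**Lemma 3.3.**

Let $U$ be a centered, square integrable, $\rho$-separated family, $\rho\le\frac12$, in a seminormed space of dimension $m$. Let $k\ge1$ be an integer with $\rho^k\sqrt m\le1$. Let $\nu$ be the number of heads before the $k$-th tail in fair coin tossing, so that $\mathbb E\nu=k$. Then, for $p=1,2$,

$$\Big\|\sum_jU_j\Big\|_{(p)}\le3\,\mathbb E\mathcal R_p(\nu)+2\mathcal R_2(1).\tag{2}$$

Split $I$ into its $\ell_0^N$ residue classes modulo $\ell_0$. By Lemma 3.2(i), the vectors $\xi(Z_{\mathbf i})$ of one class are $\frac12$-separated. Apply (2) with $k=\lceil\log_2(2m)\rceil$ and the triangle inequality $\mathcal R_2(s)\le s\mathcal R_2(1)$. By Jensen's inequality, the signed sum over one class has no larger norm than the signed sum over $I$. Adding the classes proves the theorem. □

### A. Comparison with Gaussian and independent samples

**Theorem 3.4.**

Under (H1)-(H3), for every seminorm,

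$$\mathbb E\|S\|\le C\sqrt{\kappa(m,\ell)\,\widehat{\mathbf n}}\ \mathbb E\|G\|.\tag{3}$$

If moreover $\operatorname{Cov}\xi(Z)=\mathrm{Id}$ and $D\log^3(2m)\le c_0\widehat{\mathbf n}$, where $c_0>0$ is an absolute constant, then

$$\mathbb E\|S\|\le C\sqrt{\kappa(m,\ell)}\ \mathbb E\|S^*\|.\tag{4}$$

**Proof:**

Put $\gamma=\mathbb E\|G\|$. The proof combines (2) with the following results.

**Lemma 3.5.**

Let $(A_j)$ be a $\frac12$-separated family of positive semidefinite $m\times m$ matrices with $\|A_j\|_{op}\le\beta^2$ and $\|\sum\mathbb EA_j\|_{op}\le v$. Then, with an absolute constant $C$,

$$\mathbb E\Big\|\sum(A_j-\mathbb EA_j)\Big\|_{op}\le C\big(\beta\sqrt v\log^{3/2}(2m)+\beta^2\log^3(2m)\big).$$

**Lemma 3.6.**

For a square integrable family $U$ in $\mathbb R^m$, let $V=\sum U_jU_j^\top$ and $\Delta=\mathbb E\|V-\mathbb EV\|_{op}$. If $v>0$ and $\mathbb EV\le v\,\mathrm{Id}$, then

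$$\mathcal R_1(s)\le2\gamma\Big(\sqrt{sv}+\frac{s\Delta}{\sqrt v}\Big),\qquad\mathcal R_2(1)\le C\gamma\sqrt{v+\Delta}.$$

**Lemma 3.7.**

Under the hypotheses of (4), $\mathbb E\|S^*\|\ge c\gamma\sqrt{\widehat{\mathbf n}}$.

We may replace $\ell$ by $\max(\ell,\ell_0)$, since this does not increase $\kappa$ and changes (H3) only by a constant factor. Tile $\mathbb Z^N$ by cubes of side $\ell$, and give them $2^N$ colours according to the parities of their positions. Fix a colour, and let $U_j$ be the sum of the $\xi(Z_{\mathbf i})$ over the sites of $I$ in the $j$-th cube of that colour. These cubes are more than $\ell$ apart, so $U$ is $\rho$-separated with

$$\rho=2\pi\varphi(\ell)\le e^{-L(\ell)/2}\le\tfrac12.\tag{5}$$

Thus $k=\lceil\kappa(m,\ell)\rceil$ is admissible in Lemma 3.3.

By Lemma 3.2(iii), $\mathbb EV\le v\,\mathrm{Id}$ with $v=3\ell_0^N\widehat{\mathbf n}$. Also $|U_j|\le\beta=\ell^N\sqrt D$, and (H3) gives $\beta^2\log^4(2m)\le Cv$. Lemma 3.5 therefore yields

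$$\Delta\le Cv/\sqrt{\log(2m)}\le Cv/\sqrt k.$$

Inserting Lemma 3.6 in (2) and using $\mathbb E\sqrt\nu\le\sqrt k$, we obtain $\mathbb E\|\sum U_j\|\le C\gamma\sqrt{kv}$. Adding the colours proves (3). Lemma 3.7 then gives (4). □

The next result does not need (H3), so the dimension may far exceed the sample size.

**Theorem 3.8.**

Let $\mathcal G$ consist of $M$ measurable functions lying in a linear space of dimension $m$, with $|g|\le b$ and $\operatorname{Var}g(Z)\le\sigma^2$. For any integer $\ell\ge1$, put $\Lambda=\kappa(m,\ell)\log(2M)$. Then

$$\mathbb E\max_{g\in\mathcal G}\Big|\sum_{\mathbf i\in I}(g(Z_{\mathbf i})-Pg)\Big|\le C\big(\sigma\sqrt{\widehat{\mathbf n}\Lambda}+\ell^Nb\Lambda\big).$$

**Proof:**

We replace Lemma 3.6 by the following statement.

**Lemma 3.9.**

For a family $U$ in $\mathbb R^{\mathcal G}$ with the maximum norm, let $w=\mathbb E\max_g\sum_jU_j(g)^2$. Then $\mathcal R_1(s)\le\sqrt{2sw\log(2M)}$ and $\mathcal R_2(1)\le C\sqrt{w\log(2M)}$.

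Again assume $\ell\ge\ell_0$, fix a colour, and let $U_j(g)$ be the centered block sums. Then $|U_j(g)|\le\beta=2\ell^Nb$ and $\sum_j\mathbb EU_j(g)^2\le v=3\ell_0^N\widehat{\mathbf n}\sigma^2$. The vectors $U_j$ lie in a fixed subspace of dimension at most $m$. Hence (2), (5) and Lemma 3.9 give

$$\mathbb E\max_g\Big|\sum_jU_j(g)\Big|\le C\sqrt{\Lambda w}.\tag{6}$$

The vectors $U'_j=(U_j(g)^2-\mathbb EU_j(g)^2)_g$ lie in a fixed subspace of dimension at most $m^2$. So (6) also holds for $U'$, after doubling $k$. Since $\sum_jU_j'(g)^2\le2\beta^2(\sum_jU_j(g)^2+v)$, this gives

$$w\le v+C\beta\sqrt{\Lambda(w+v)}.$$

It follows that $w\le C(v+\beta^2\Lambda)$. Substitute this in (6) and add the colours. □

### B. Optimality

**Theorem 3.10.**

There are constants $C_0\ge2$ and $c>0$, depending only on $N$, with the following property. Let $\varphi$ be any function as in (1), and let $P$ be any law under which $Y$ has a continuous distribution function. Let $(n_r,m_r)_{r\ge1}$ be positive integers such that, with $L_r=L(8\sqrt Nn_r)$,

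$$\log m_r\ge C_0L_r,\qquad 2^rm_r\log^4(2m_r)\le n_r^N.$$

Then there are a strictly stationary field with marginal $P$ satisfying (1), and centered maps $\xi_r$ into $\mathbb R^{m_r}$ with identity covariance and $|\xi_r|^2\le2^rm_r$, such that for all $r$

$$\mathbb E\Big\|\sum_{\mathbf i\in\{1,\dots,n_r\}^N}\xi_r(Z_{\mathbf i})\Big\|_\infty\ge c\sqrt{\kappa(m_r,8\sqrt Nn_r)\,n_r^N}\ \mathbb E\|G\|_\infty.$$

**Proof:**

Choose centered functions $u_{r,j}$ of $Y$, for $r\ge1$ and $j\le m_r$, with values in $\{-1,0,1\}$ and pairwise disjoint supports of probability $p_r=2^{-r}/m_r$. Set $\xi_r=(u_{r,j}/\sqrt{p_r})_j$ and

$$\mu_r=e^{-C_0L_r},\qquad k_r=\Big\lfloor\frac{\log m_r}{C_0L_r}\Big\rfloor\ge1,\qquad\tau_r=\Big(\frac{L_r}{p_rn_r^N}\Big)^{1/2}.$$

The assumptions give $\mu_r\le1/4$, $m_r\mu_r^{k_r}\ge1$ and $\tau_rk_r\le1/2$.

Independently for each pair $(r,j)$, we build a hidden field $\theta_{r,j}$, dropping the index $r$ while doing so. Attach to each $\mathbf q\in\mathbb Z^N$ the cube $Q_{\mathbf q}=\mathbf q+\{1,\dots,2n\}^N$ and two variables, all independent:

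- a Bernoulli variable $\omega_{\mathbf q}$ with mean $(4n)^{-N}$;
- a height $H_{\mathbf q}\in\{0,\dots,k\}$ with $\mathbb P(H_{\mathbf q}\ge l)=\mu^l$ for $0\le l\le k$.

Call $\mathbf q$ *isolated* if $\omega_{\mathbf q}=1$ and $\omega_{\mathbf q'}=0$ for every other $\mathbf q'$ whose cube meets $Q_{\mathbf q}$. Isolated cubes are disjoint. Put $\theta_{r,j}=H_{\mathbf q}$ on each isolated cube $Q_{\mathbf q}$, and $\theta_{r,j}=0$ elsewhere.

Given all the hidden variables, let the $Z_{\mathbf i}$ be independent, with densities

$$f_{\mathbf i}=1+\sum_{r,j}\tau_r\big(\theta_{r,j}(\mathbf i)-\mathbb E\theta_{r,j}(\mathbf 0)\big)u_{r,j}\in[\tfrac12,\tfrac32]$$

with respect to $P$. The resulting field is strictly stationary with marginal $P$.

**Lemma 3.11.**

If $C_0$ is large enough in terms of $N$, this field satisfies (1).

Fix $r$. Each $\mathbf q$ is isolated with probability at least $(4n)^{-N}/4$, and at least $n^N$ of the cubes contain $\{1,\dots,n\}^N$. So, for each $j$, an isolated cube of height $k$ covers the whole sample with probability at least $4^{-N-1}\mu^k$. Since $m\mu^k\ge1$, this happens for some $j$ with probability at least $1-\exp(-4^{-N-1})$.

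For such a $j$, the conditional mean of the $j$-th coordinate of $n^{-N/2}\sum\xi_r(Z_{\mathbf i})$ equals

$$\tau\sqrt{pn^N}\,\big(k-\mathbb E\theta_{r,j}(\mathbf 0)\big)\ge\frac{k\sqrt{L_r}}2\ge\frac{\log m}{4C_0\sqrt{L_r}},$$

because $\mathbb E\theta_{r,j}(\mathbf 0)\le\mu/(1-\mu)\le1/3$. Conditional Jensen's inequality and $\mathbb E\|G\|_\infty\le\sqrt{2\log(2m)}$ finish the proof. □

**Corollary 3.12.**

Fix $\eta\in(0,1)$, and let $\varphi$ and $P$ be as in Theorem 3.10. The following statements are equivalent.

(a) $\varphi(t)=O(t^{-a})$ for some $a>0$.

(b) For every stationary field with marginal $P$ satisfying (1), there is a constant $C'$ such that $\mathbb E\|S\|\le C'\,\mathbb E\|S^*\|$ for all sufficiently large $I$, all centered $\xi$ with identity covariance and $|\xi|^2\le\widehat{\mathbf n}^{1-\eta}$, and all seminorms.

**Proof:**

In (b), $m=\mathbb E|\xi(Z)|^2\le\widehat{\mathbf n}$. For large $\widehat{\mathbf n}$, inequality (4) applies with $\ell=\lfloor\widehat{\mathbf n}^{\eta/(4N)}\rfloor$. Under (a), $\kappa(m,\ell)$ is bounded, which gives (b).

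If (a) fails, then $\liminf L(t)/\log t=0$. Choose a rapidly increasing sequence $n_r$ with $L_r/\log n_r\to0$, and put $m_r=\lfloor n_r^{N(1-\eta)/2}\rfloor$. We can arrange that $2^r\le m_r$ and that the hypotheses of Theorem 3.10 hold. That theorem gives

$$\mathbb E\|S\|_\infty\big/\big(\sqrt{\widehat{\mathbf n}}\,\mathbb E\|G\|_\infty\big)\to\infty.$$

The same ratio for $S^*$ is bounded, by (3) applied to an independent field. Hence (b) fails. □

**Remark 3.13.**

1. ***Notes on the order of the factor.*** Suppose $L(t^2)=O(L(t))$, as for the rates $t^{-a}$, $(\log t)^{-a}$ and $1/\log\log t$. For cubes of side $n$ and $D\le\widehat{\mathbf n}^{1-\eta}$, the value of $\ell$ used above satisfies $L(\ell)\asymp L(8\sqrt Nn)$. The bounds in Theorems 3.4 and 3.10 then have the same order.

2. ***Notes on the dimension.*** With no mixing rate, Theorem 3.8 replaces the entropy $\log M$ by at most a constant times $\log(2M)\log(2m)$. Theorem 3.10, in which $M=m$, shows that a bound in terms of cardinality alone must involve $(\log M)^2/L$. In nonparametric problems $\log M$ is typically a power of $\widehat{\mathbf n}$, while $\log m=O(\log\widehat{\mathbf n})$. The gain from using the dimension is then polynomial.

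3. ***Notes on symmetrization.*** We do not know whether $\log(2m)$ can be replaced by its square root in Theorem 3.1.

## 4. Applications

### A. Conditional hazard estimation under convex constraints

Suppose that $Y$ has a conditional density given $X$. Let $\lambda(x,y)=f^x(y)/(1-F^x(y))$ be the conditional hazard, for $y$ in a compact interval $\mathcal S$.

Fix a weight $w:\mathcal F\to[0,1/p]$ with $\mathbb Ew(X)=1$. The choice $w=1$ gives global estimation, and a kernel weight gives estimation at a fixed curve. Define

$$\langle s,t\rangle=\mathbb E\Big[w(X)\int_{\mathcal S}s(X,y)t(X,y)1_{\{Y\ge y\}}dy\Big],\qquad\|t\|_w^2=\langle t,t\rangle,$$

and let $\langle\cdot,\cdot\rangle_I$ be the corresponding average over the sample.

Let $\mathcal L$ be an $m$-dimensional space of measurable functions on $\mathcal F\times\mathcal S$ with $\sup|t|^2\le D\|t\|_w^2$ for all $t\in\mathcal L$. Let $\mathcal C\subset\mathcal L$ be nonempty, compact and convex. Assume that $\lambda$ and all elements of $\mathcal C$ are bounded by $B$ on $\{w>0\}\times\mathcal S$. Using a weighted form of the least squares contrast of Comte et al. (2011), let $\widehat\lambda$ minimize over $\mathcal C$

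$$\langle t,t\rangle_I-\frac2{\widehat{\mathbf n}}\sum_{\mathbf i\in I}w(X_{\mathbf i})t(X_{\mathbf i},Y_{\mathbf i})1_{\mathcal S}(Y_{\mathbf i}).$$

Denote by $\lambda_{\mathcal C}$ the projection of $\lambda$ on $\mathcal C$, and by $G$ a standard Gaussian vector of $(\mathcal L,\langle\cdot,\cdot\rangle)$.

**Theorem 4.1.**

Let $\ell\ge1$ be an integer with $\ell^{2N}D\log^4(2m)\le\widehat{\mathbf n}p$. Let $r>0$ satisfy

$$\mathbb E\sup_{t\in\mathcal C,\ \|t-\lambda_{\mathcal C}\|_w\le r}|\langle G,t-\lambda_{\mathcal C}\rangle|\le r^2\sqrt{\frac{\widehat{\mathbf n}p}{\kappa(m,\ell)}}.\tag{7}$$

Then for $z\ge1$, with $C$ depending also on $B$ and $\mathcal S$,

$$\mathbb P\big(\|\widehat\lambda-\lambda\|_w>\|\lambda_{\mathcal C}-\lambda\|_w+zr\big)\le\frac Cz+C\Big(\frac{D\log^3(2m)}{\widehat{\mathbf n}p}\Big)^{1/2}.$$

**Proof:**

For $u\in\mathcal L$, put

$$g_u(X,Y)=w(X)\Big[u(X,Y)1_{\mathcal S}(Y)-\int_{\mathcal S}u(X,y)\lambda_{\mathcal C}(X,y)1_{\{Y\ge y\}}dy\Big].$$

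Let $P_I$ be the empirical measure and $\widehat u=\widehat\lambda-\lambda_{\mathcal C}$. The first order conditions for the two convex minimizations give $\langle\widehat u,\widehat u\rangle_I\le P_Ig_{\widehat u}$ and $Pg_{\widehat u}=\langle\lambda-\lambda_{\mathcal C},\widehat u\rangle\le0$. Thus

$$\langle\widehat u,\widehat u\rangle_I\le(P_I-P)g_{\widehat u}.\tag{8}$$

We have $Pg_u^2\le C\|u\|_w^2/p$ and $|g_u|\le C\sqrt D\|u\|_w/p$. Take an orthonormal basis $(e_j)$ of $\mathcal L$. For a small constant $c$, the map $\xi=c\sqrt p\,(g_{e_j}-Pg_{e_j})_j$ satisfies (H1)-(H3) with $D/p$ in place of $D$. By (3) and (7), the variable

$$T=\sup\{|(P_I-P)g_u|:u\in\mathcal C-\lambda_{\mathcal C},\ \|u\|_w\le r\}$$

has mean at most $Cr^2$.

The matrix $(\langle e_j,e_{j'}\rangle_I)$ is an average of positive semidefinite matrices with mean $\mathrm{Id}$ and norm at most $CD/p$. Apply Lemma 3.5 to each residue class modulo $\ell_0$, and then Markov's inequality. Outside an event of probability at most $C(D\log^3(2m)/(\widehat{\mathbf n}p))^{1/2}$, we get $\langle u,u\rangle_I\ge\|u\|_w^2/2$ for all $u\in\mathcal L$.

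When this holds and $\|\widehat u\|_w>r$, convexity and (8) give $\|\widehat u\|_w^2/2\le T\|\widehat u\|_w/r$. Hence $\|\widehat u\|_w\le\max(r,2T/r)$, and Markov's inequality for $T$ concludes the proof. □

Condition (7) is the usual fixed point condition for independent data, with the sample size divided by $\kappa$. If $\mathcal C$ has metric entropy $O(\epsilon^{-s})$ with $0<s<2$, Dudley's entropy bound allows $r\asymp(\kappa/(\widehat{\mathbf n}p))^{1/(2+s)}$.

As an example, fix a curve $x$ at which the hazard is increasing in $y$. For $x'$ near $x$ and $y\in\mathcal S$, assume that $\lambda(x',y)\le B$, that $1-F^{x'}(y)$ is bounded below, and that $|\lambda(x',y)-\lambda(x,y)|\le Cd(x,x')^b$. Let $w$ be the normalized indicator of the ball $B(x,h)$, so that $p=\phi_x(h)=\mathbb P(X\in B(x,h))$. Let $\mathcal C$ consist of the increasing step functions of $y$, with values in $[0,B]$, on $m=\lceil(\widehat{\mathbf n}p)^{2/3}\rceil$ equal intervals.

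Here $D=O(m)$, $s=1$, and the approximation error is $O(h^b+m^{-1/2})$. Suppose $h\to0$ and $\widehat{\mathbf n}\phi_x(h)\to\infty$, and take $\ell=\lfloor(\widehat{\mathbf n}p)^{1/(12N)}\rfloor$. Under any polynomial mixing rate we obtain

$$\|\widehat\lambda-\lambda(x,\cdot)\|_{L^2(\mathcal S)}=O_{\mathbb P}\big(h^b+(\widehat{\mathbf n}\phi_x(h))^{-1/3}\big).$$

With no rate at all, the second term is multiplied by at most $\log^{1/3}(\widehat{\mathbf n}\phi_x(h))$.

### B. A bracketing central limit theorem without mixing rate

Let $I=\{1,\dots,n\}^N$ and $\mathbb G_n=\sqrt{\widehat{\mathbf n}}(P_I-P)$. Let $\mathcal G$ be a class of measurable functions with values in $[0,1]$. Let $\Pi_1,\Pi_2,\dots$ be successively finer finite measurable partitions, where $\Pi_q$ has $m_q$ atoms.

**Theorem 4.2.**

Suppose that, for each $q$, $\mathcal G$ is covered by $M_q$ brackets of $L^2(P)$-length at most $2^{-q}$ whose endpoints are constant on the atoms of $\Pi_q$. Put $\Lambda_q=\log(2m_q)\log(2M_1\cdots M_q)$. If $\sum_q2^{-q}\sqrt{\Lambda_q}<\infty$, then $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight centered Gaussian process.

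**Proof:**

Bradley (1992) proves that, for a centered square integrable stationary field whose interlaced maximal correlations tend to zero, $n^{-N/2}$ times the sum over the cube has a normal limit, possibly degenerate. With Lemma 3.2(i), this gives convergence of the finite-dimensional distributions.

For tightness we use the chaining of Ossiander (1987), with Theorem 3.8 in place of Bernstein's inequality. Take all endpoints in $[0,1]$. Assign to each $g$ one bracket at every level. Let $[g_q,g_q+\delta_q]$ be the intersection of the first $q$ of them, and put $a_q=2^{-q}/\sqrt{\Lambda_{q+1}}$.

Fix $q_0$ and take $n$ so large that $\sqrt{\widehat{\mathbf n}}\,a_{q_0}\ge1$. At each point, let $\tau\in(q_0,\infty]$ be the first $q\ge q_0$ with $\delta_q>\sqrt{\widehat{\mathbf n}}\,a_q$. Then

$$g-g_{q_0}=\sum_{q>q_0}(g-g_q)1_{\{\tau=q\}}+\sum_{q>q_0}(g_q-g_{q-1})1_{\{\tau\ge q\}},$$

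and all terms are nonnegative.

As $g$ varies, there are at most $M_1\cdots M_q$ functions of each of the forms $\delta_q1_{\{\tau=q\}}$ and $(g_q-g_{q-1})1_{\{\tau\ge q\}}$. They are constant on the atoms of $\Pi_q$, are bounded by $\sqrt{\widehat{\mathbf n}}\,a_{q-1}$, and have $L^2(P)$-norm at most $2^{1-q}$. By Theorem 3.8 with $\ell=1$, the expected maximum of $|\mathbb G_n|$ over them is at most $C2^{-q}\sqrt{\Lambda_q}$. Moreover,

$$|\mathbb G_n((g-g_q)1_{\{\tau=q\}})|\le|\mathbb G_n(\delta_q1_{\{\tau=q\}})|+\sqrt{\widehat{\mathbf n}}\,P(\delta_q1_{\{\tau=q\}}),$$

and the last term is at most $4^{-q}/a_q=2^{-q}\sqrt{\Lambda_{q+1}}$. Hence, in outer expectation,

$$\limsup_n\mathbb E^*\sup_g|\mathbb G_n(g-g_{q_0})|\le C\sum_{q>q_0}2^{-q}\sqrt{\Lambda_q}.$$

The right side tends to zero as $q_0\to\infty$, and there are finitely many functions $g_{q_0}$. This proves asymptotic tightness (van der Vaart and Wellner (1996), Section 1.5). □

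For example, let the observations have a bounded density on $[0,1]^k$, $k\ge2$. Subgraphs of the functions in a Hölder ball of order $s>k-1$ have $\log M_q=O(2^{2q(k-1)/s})$. Convex subsets of the square have $\log M_q=O(2^q)$. See Dudley (2014) for both bounds. The brackets can be taken to be unions of dyadic cubes of side of order $4^{-q}$, so $\log m_q=O(q)$. Both classes therefore satisfy the uniform central limit theorem under (1), however slowly $\varphi$ decreases.

## 5. Proofs of Technical Lemmas

For a family $U$ and independent uniform signs $\varepsilon$, we write

$$A=\{j:\varepsilon_j=1\},\qquad\Sigma=\sum_jU_j,\qquad R=\sum_j\varepsilon_jU_j,\qquad\Sigma_A=\sum_{j\in A}U_j.$$

Thus $2\Sigma_A=\Sigma+R$ and $2\Sigma_{A^c}=\Sigma-R$.

**Proof of Lemma 3.2:**

We recall Bradley's arguments.

(i) Let $f$ and $g$ be standardized, measurable with respect to $\mathcal B(E)$ and $\mathcal B(E')$ respectively, with correlation $r$. Add up $K$ translates of the pair $(f,g)$. If the spacing grows fast enough with $K$, then (1) and the classical central limit theorem show that the normalized sum tends in law to a Gaussian pair with correlation $r$. The union of the translates of $E$ stays at distance $\operatorname{dist}(E,E')$ from that of $E'$. Applying (1) to the events that the two coordinates are positive gives $|\arcsin r|/(2\pi)\le\varphi(\operatorname{dist}(E,E'))$.

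(ii) Conditioning on the signs and working coordinate by coordinate,

$$\mathbb E|\Sigma|^2-\mathbb E|R|^2=4\mathbb E\,\Sigma_A\!\cdot\!\Sigma_{A^c}\le\mathbb E\big(|\Sigma_A|^2+|\Sigma_{A^c}|^2\big)=\tfrac12\big(\mathbb E|\Sigma|^2+\mathbb E|R|^2\big).$$

Since $\mathbb E|R|^2=\sum\mathbb E|U_j|^2$, the claim follows.

(iii) Apply (i) and (ii) to each residue class modulo $\ell_0$, and use the Cauchy-Schwarz inequality. □

**Proof of Lemma 3.3:**

*Step 1: the two moves.* A *state* is a pair $x=(\varepsilon,(U_j)_{j\in A})$, that is, a half of the indices together with the values on that half. Let $\varpi$ be its law. To *complete* a state means to draw $(U_j)_{j\notin A}$ from its conditional law given the state. We define two Markov kernels on states, both of which begin with a completion.

- The kernel $\mathsf T$ then replaces $\varepsilon$ by $-\varepsilon$ and keeps the values on $A^c$.
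- The kernel $\mathsf Q$ then draws new independent signs and keeps the values on the new positive half.

Both kernels preserve $\varpi$, so both are contractions of $L^2(\varpi)$.

Let $L^2_0$ be the subspace of functions $f$ with $\mathbb E[f(x)\mid\varepsilon]=0$. It is invariant under $\mathsf T$. It is also invariant under $\mathsf Q$, because $U$ is independent of $\varepsilon$ and so $\mathbb E[\mathsf Qf\mid\varepsilon]=\mathbb Ef$. Using $\rho$-separation for each fixed $\varepsilon$, we see that $\mathsf T$ has norm at most $\rho$ on $L_0^2$.

*Step 2: the drifts.* Put $\Psi(x)=2\Sigma_A=\Sigma+R$ and $\Gamma(x)=\mathbb E[R\mid x]$. The coordinates of $\Psi$ belong to $L^2_0$. We have $\mathsf Q\Psi=\mathbb E[\Sigma\mid x]$ and $\mathsf T\Psi=\mathbb E[\Sigma-R\mid x]$. Therefore

$$\Psi-\mathsf Q\Psi=\Gamma,\qquad\Psi-\mathsf T\Psi=2\Gamma.\tag{9}$$

Let $\mathsf W_1,\mathsf W_2,\dots$ be independent and uniform on $\{\mathsf Q,\mathsf T\}$, and write $\mathbb E_{\mathsf W}$ for the average over this word. Let $\tau$ be the time of the $k$-th $\mathsf T$. Then $\mathbb E_{\mathsf W}\tau=2k$, and the number of letters $\mathsf Q$ before $\tau$ is distributed as $\nu$. Telescoping with (9) gives

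$$\Psi=\mathsf W_1\cdots\mathsf W_\tau\Psi+\sum_{t\le\tau}\big(1+1_{\{\mathsf W_t=\mathsf T\}}\big)\mathsf W_1\cdots\mathsf W_{t-1}\Gamma.$$

The event $\{t\le\tau\}$ depends only on $\mathsf W_1,\dots,\mathsf W_{t-1}$. The variables $1+1_{\{\mathsf W_t=\mathsf T\}}$ and $3\cdot1_{\{\mathsf W_t=\mathsf Q\}}$ both have mean $3/2$. Averaging over the word, we obtain the exact identity

$$\Psi=\mathbb E_{\mathsf W}\big[\mathsf W_1\cdots\mathsf W_\tau\Psi\big]+3\,\mathbb E_{\mathsf W}\Big[\sum_{t\le\tau,\ \mathsf W_t=\mathsf Q}\mathsf W_1\cdots\mathsf W_{t-1}\Gamma\Big].\tag{10}$$

The series converge absolutely in $L^2(\varpi)$, since $\mathbb E_{\mathsf W}\tau<\infty$.

*Step 3: the first term.* By John's theorem, applied modulo the kernel of the seminorm, there is a Hilbertian seminorm with $|\cdot|_*\le\|\cdot\|\le\sqrt m\,|\cdot|_*$. By Lemma 3.2(ii),

$$\mathbb E|\Psi|_*^2=\mathbb E|\Sigma|_*^2+\mathbb E|R|_*^2\le4\mathbb E|R|_*^2\le4\mathcal R_2(1)^2.$$

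Every word contains $k$ letters $\mathsf T$. Hence

$$\|\mathsf W_1\cdots\mathsf W_\tau\Psi\|_{(2)}\le2\sqrt m\,\rho^k\mathcal R_2(1)\le2\mathcal R_2(1).$$

*Step 4: the second term.* Fix the word, and run the chain $x_0,x_1,\dots,x_\tau$ from $x_0\sim\varpi$. Let $(\varepsilon^t,U^t)$ be the completion of $x_{t-1}$ made at step $t$. It has the law of $(\varepsilon,U)$. With $R^t=\sum_j\varepsilon_j^tU_j^t$, we have

$$\mathsf W_1\cdots\mathsf W_{t-1}\Gamma(x_0)=\mathbb E[R^t\mid x_0].$$

If $\mathsf W_t=\mathsf Q$, the rest of the chain is generated from $U^t$ and fresh randomness, without using $\varepsilon^t$. So $\varepsilon^t$ is independent of the collection formed by $U^t$ and all later pairs $(\varepsilon^{t'},U^{t'})$. The pairs at the $\mathsf Q$-steps, read in *reverse* order, are therefore a replication.

By Jensen's inequality, the sum inside the second term of (10) has norm at most $\mathcal R_p(\nu)$. Minkowski's inequality in (10) now bounds $\|\Psi\|_{(p)}$ by the right side of (2). Finally, $\Sigma=\mathbb E[\Psi\mid U]$, so $\|\Sigma\|_{(p)}\le\|\Psi\|_{(p)}$. □

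**Proof of Lemma 3.5:**

We follow Rudelson (1999), with (2) replacing ordinary symmetrization. The matrix Khintchine inequality (see Tropp (2015), Chapter 4) states that, for fixed symmetric matrices $B_j$,

$$\mathbb E\Big\|\sum\varepsilon_jB_j\Big\|_{op}^2\le C\log(2m)\Big\|\sum B_j^2\Big\|_{op}.$$

For $B_j=A_j-\mathbb EA_j$ we have $B_j^2\le2\beta^2(A_j+\mathbb EA_j)$. Let $\Delta$ be the quantity to be bounded. Apply (2) in dimension $m^2$, with $k=\lceil\log_2(2m)\rceil$ and $\mathcal R_1(s)\le s\mathcal R_2(1)$. This gives

$$\Delta\le C\beta\log^{3/2}(2m)\sqrt{v+\Delta}.$$

Solving for $\Delta$ proves the lemma. □

**Proof of Lemma 3.6:**

Take a replication, with matrices $V_t=\sum_jU^t_j(U^t_j)^\top$ and signed sums $R^t$. Put $c_t=\min\{1,(v/\|V_t\|_{op})^{1/2}\}$. Take standard Gaussian variables $g_j^t$ and vectors $G_t$, independent of each other and of the replication. Define

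$$N_t=c_t\sum_j\varepsilon_j^t|g_j^t|U_j^t+(v\,\mathrm{Id}-c_t^2V_t)^{1/2}G_t.$$

Given $U^t$ and all variables with smaller index, $N_t$ is centered Gaussian with covariance $v\,\mathrm{Id}$. Hence $\sum_{t\le s}N_t$ has the law of $\sqrt{sv}\,G$. Its conditional mean given the replication is $\sqrt{2/\pi}\sum_tc_tR^t$. Therefore

$$\mathbb E\Big\|\sum_tc_tR^t\Big\|\le2\gamma\sqrt{sv}.$$

The same argument for one step, with $\|V\|_{op}$ in place of $v$, gives

$$\mathbb E[\|R\|^p\mid U]^{1/p}\le2\|V\|_{op}^{1/2}\|G\|_{(p)}.\tag{11}$$

Thus

$$\mathbb E\|(1-c_t)R^t\|\le2\gamma\,\mathbb E\big(\|V\|_{op}^{1/2}-\sqrt v\big)_+\le2\gamma\Delta/\sqrt v,$$

which proves the first assertion. The second follows from (11) with $p=2$ and the Gaussian moment inequality $\|G\|_{(2)}\le C\gamma$. □

**Proof of Lemma 3.7:**

Write $n=\widehat{\mathbf n}$, and let $\xi_1,\dots,\xi_n$ be the independent summands of $S^*$. If $c_0$ is small, Lemma 3.5 shows that $\sum\xi_i\xi_i^\top\ge(n/2)\mathrm{Id}$ with probability at least $1/2$. So, for independent standard Gaussian multipliers,

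$$\mathbb E\Big\|\sum g_i\xi_i\Big\|\ge\gamma\sqrt n/3.$$

For $a,y\ge0$ we have $\mathbb P(|g|>a+y)\le\delta\,\mathbb P(|g|>y)$, where $\delta=e^{-a^2/2}$. Thus $|g_i|$ is stochastically smaller than $a+b_i|g_i|$, where the $b_i$ are independent Bernoulli variables with mean $\delta$. The contraction principle and ordinary symmetrization give

$$\mathbb E\Big\|\sum g_i\xi_i\Big\|\le2a\,\mathbb E\|S^*\|+\gamma\Big(\mathbb E\Big\|\sum b_i\xi_i\xi_i^\top\Big\|_{op}\Big)^{1/2}.$$

By Lemma 3.5, the last expectation is at most $C(\delta+c_0)n$. Choose $a$ large and $c_0$ small, so that it is at most $n/36$. Then $2a\,\mathbb E\|S^*\|\ge\gamma\sqrt n/6$. □

**Proof of Lemma 3.9:**

For a replication, put $T(g)=\sum_{t,j}\varepsilon_j^tU_j^t(g)$ and $W=\sum_t\max_g\sum_jU_j^t(g)^2$. Then $\mathbb EW=sw$. Successive conditioning gives $\mathbb E\exp(\pm aT(g)-a^2W/2)\le1$ for $a>0$. Summing over $g$ and both signs, and using Jensen's inequality,

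$$a\,\mathbb E\max_g|T(g)|\le\log(2M)+a^2sw/2.$$

Optimizing in $a$ proves the first bound. The second is the usual sub-Gaussian maximal inequality, applied conditionally on $U$. □

**Proof of Lemma 3.11:**

Let $t=\operatorname{dist}(E,E')$. Let $f$ and $g$ be bounded and measurable with respect to $\mathcal B(E)$ and $\mathcal B(E')$. Let $\mathcal H$ be generated by all the hidden variables, and put $F=\mathbb E[f\mid\mathcal H]$. This variable depends only on the values of the fields $\theta_{r,j}$ on $E$.

Call a level $r$ *long* if $8\sqrt Nn_r\ge t$, and let $\mathcal H'$ be generated by the hidden variables of the long levels. The value $\theta_{r,j}(\mathbf i)$ involves only variables within sup-distance $4n_r$ of $\mathbf i$. Hence $f$ and $g$ are conditionally independent given $\mathcal H'$, and

$$\operatorname{Cov}(f,g)=\operatorname{Cov}\big(\mathbb E[f\mid\mathcal H'],\mathbb E[g\mid\mathcal H']\big).$$

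By symmetry between $f$ and $g$, it suffices to prove

$$\operatorname{Var}\mathbb E[f\mid\mathcal H']\le\varphi(t)\operatorname{Var}f.\tag{12}$$

Below, $e=(r,j,\mathbf q)$ ranges over the triples with $r$ long. Let $D_e$ be the change in $F$ when the height $H_e$ is raised by one, with $D_e=0$ if $H_e=k_r$. Let $\delta_e=F-F|_{H_e=0}$. Both vanish unless $\mathbf q$ is isolated.

*Step 1: raising a height.* If $\mathbf q$ is isolated and $H_e<k_r$, then $D_e=\mathbb E[f(\mathsf L_e-1)\mid\mathcal H]$, where $\mathsf L_e$ is the likelihood ratio

$$\mathsf L_e=\prod_{\mathbf i\in Q_{\mathbf q}}\Big(1+\tau_r\frac{u_{r,j}(Z_{\mathbf i})}{f_{\mathbf i}(Z_{\mathbf i})}\Big).$$

Given $\mathcal H$, these variables $\mathsf L_e-1$ are centered and pairwise orthogonal. Indeed, different functions $u_{r,j}$ have disjoint supports, and different isolated cubes of the same pair $(r,j)$ are disjoint. Since $f_{\mathbf i}\ge1/2$,

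$$\mathbb E[\mathsf L_e^2\mid\mathcal H]\le(1+2\tau_r^2p_r)^{(2n_r)^N}\le\exp(2^{N+1}L_r).$$

Bessel's inequality, applied given $\mathcal H$ and then averaged, gives

$$\sum_e\exp(-2^{N+1}L_r)\,\mathbb ED_e^2\le\operatorname{Var}f.\tag{13}$$

*Step 2: removing a height.* For real numbers $a_l$, the Cauchy-Schwarz inequality gives $(\sum_{l<H}a_l)^2\le\sum_{l<H}2^{H-l}a_l^2$. For $l<k_r$, since $\mu_r\le1/4$,

$$\mathbb E\big[2^{H_e-l}1_{\{H_e>l\}}\big]\le4\mu_r^{l+1}\le6\mu_r\,\mathbb P(H_e=l).$$

Take for $a_l$ the increments of $F$ as a function of $H_e$, with all other variables fixed. We get

$$\mathbb E\delta_e^2\le6\mu_r\,\mathbb ED_e^2.\tag{14}$$

*Step 3: the variance.* By the Efron-Stein and Jensen inequalities, the left side of (12) is at most the sum, over the hidden variables of the long levels, of the expected variance of $F$ in that variable. The height $H_e$ contributes at most $\mathbb E\delta_e^2$.

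Now fix $(r,j)$ and write $\pi_r=(4n_r)^{-N}$. The variable $\omega_{\mathbf q'}$ contributes $\pi_r(1-\pi_r)\mathbb E(F^1-F^0)^2$, where the superscript is the value given to $\omega_{\mathbf q'}$. There are two cases.

- No other cube with $\omega_{\mathbf q}=1$ meets $Q_{\mathbf q'}$. Then $F^1-F^0$ is $\delta_{(r,j,\mathbf q')}$ evaluated at $\omega_{\mathbf q'}=1$. This case contributes at most $\mathbb E\delta_{(r,j,\mathbf q')}^2$.

- Otherwise, switching $\omega_{\mathbf q'}$ on has the same effect on $\theta_{r,j}$ as setting to zero the heights of the isolated cubes that meet $Q_{\mathbf q'}$. There are at most $2^N$ such cubes, since they are disjoint and each contains a corner of $Q_{\mathbf q'}$. Set their heights to zero one at a time. Heights are independent of the $\omega$'s and of each other, and vanish with probability at least $3/4$. So this case contributes at most
$$2^N(4/3)^{2^N}\pi_r\sum_{\mathbf q:\,Q_{\mathbf q}\cap Q_{\mathbf q'}\ne\emptyset}\mathbb E\delta^2_{(r,j,\mathbf q)}.$$

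Each cube meets at most $1/\pi_r$ cubes. Summing all contributions and using (13) and (14), we obtain

$$\operatorname{Var}\mathbb E[f\mid\mathcal H']\le C_N\sum_e\mathbb E\delta_e^2\le6C_N\sup_{r\text{ long}}e^{-(C_0-2^{N+1})L_r}\operatorname{Var}f,$$

where $C_N\ge1$ depends only on $N$. For long $r$ we have $L_r\ge L(t)>1$. Thus (12) holds as soon as $C_0\ge2^{N+1}+1+\log(6C_N)$. □
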